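\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ball}{\operatorname{ball}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\PP}{\mathrm P}
\newcommand{\JJ}{\mathrm J}
\newcommand{\eps}{\varepsilon}
\newcommand{\wk}{\rightharpoonup}
\newcommand{\name}[1]{{\rm\textbf{(#1)}}}

\begin{document}

\title{The symmetries and the dualities of the resolvent order}
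\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The resolvent order of Bartz, Bauschke and Wang compares two firmly
nonexpansive mappings by asking whether their difference is firmly
nonexpansive. We determine all its symmetries. In real Hilbert spaces of
dimension at least two, every bijection of the firmly nonexpansive mappings, or
of the proximal mappings (modulo constants), that preserves this order in both
directions is conjugation by a similarity. Neither linearity nor continuity is
assumed. Consequently, inversion of maximally monotone operators and Fenchel
conjugation of convex functions are, up to similarities, the only dualities of
the order. The result fails on the real line and for the Loewner order.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 47H09, 06A06; Secondary 46B04, 46B40, 47B49, 52A41.

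\noindent{\bfseries Keywords:}
Fenchel conjugate, firmly nonexpansive mapping, Loewner order, maximally
monotone operator, order isomorphism, proximal mapping, resolvent order,
similarity.}

\section{Introduction}

Our standing hypothesis is that
\begin{equation}
\text{$X$ and $Y$ are real Hilbert spaces of dimension at least two;}
\end{equation}
they need not be separable. Write $\cF(X)$ for the set of \emph{firmly
nonexpansive} mappings $T\colon X\to X$, which are defined by
\begin{equation}
(\forall x\in X)(\forall y\in X)\quad \|Tx-Ty\|^2\le\scal{Tx-Ty}{x-y}.
\end{equation}
These are exactly the resolvents $\JJ_A=(\Id+A)^{-1}$ of the maximally monotone
operators $A\in\cM(X)$. The subset $\cP(X)$ consists of the \emph{proximal
mappings} $\PP_f=\JJ_{\partial f}$, where $f$ runs through the set
$\Gamma_0(X)$ of proper lower semicontinuous convex functions.

Bartz, Bauschke and Wang \cite{BBW} defined the \emph{resolvent order} by
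\begin{equation}
S\preceq T\quad:\Leftrightarrow\quad T-S\in\cF(X).
\end{equation}
They showed that it contains Loewner's order of matrices, Zarantonello's order
of conical projectors, and Moreau's order of envelopes. It is transitive on
$\cP(X)$, but not on $\cF(X)$. Identifying mappings that differ by a constant
yields quotient sets $[\cF(X)]$ and $[\cP(X)]$ on which it is antisymmetric.
The order and the quotients pass to $\cM(X)$ and $\Gamma_0(X)$: one sets
$B\preceq A$ if $\JJ_A\preceq\JJ_B$, and $g\preceq f$ if $\PP_f\preceq\PP_g$.

How much of monotone operator theory is encoded in this one relation? The
question leads to \emph{order isomorphisms}, that is, bijections $\Phi$ such
that $S\preceq T\Leftrightarrow\Phi S\preceq\Phi T$, and to \emph{dualities},
that is, bijections such that $S\preceq T\Leftrightarrow\Phi T\preceq\Phi S$.
A \emph{similarity} is a mapping
\begin{equation}\label{e:sim}
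h\colon Y\to X\colon y\mapsto\lambda Uy+a,
\end{equation}
where $\lambda>0$, $a\in X$, and $U$ is a surjective linear isometry.

\emph{Our aim is to prove that the order isomorphisms from $[\cF(X)]$ onto
$[\cF(Y)]$, and those from $[\cP(X)]$ onto $[\cP(Y)]$, are precisely the maps
$[T]\mapsto[h^{-1}Th]$ with $h$ a similarity (Theorem~\ref{t:main}). It follows
that $A\mapsto A^{-1}$ and $f\mapsto f^*$ are, up to similarities, the only
dualities, and that the order of $[\cF(X)]$ determines the space, the convex
combinations, the proximal mappings, and the projectors.}

Two lines of earlier work are closest. For the Loewner order, the order
isomorphisms were found by Moln\'ar \cite{Molnar} and \v Semrl
\cite{Semrl1,Semrl2}; see \cite{Mori,RW,ElK} for operator and Jordan algebras.
On the operator interval $[0,\Id]$, which is the set of linear proximal
mappings, they are fractional linear and in general not affine. For the
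\emph{pointwise} order of convex functions, Artstein-Avidan and Milman
\cite{AM} proved that Fenchel conjugation is essentially the only duality; see
\cite{IRS} for Banach spaces. We know of no earlier result on the symmetries of
the resolvent order. The usual tools are missing here: there is no functional
calculus, there are no pointwise suprema, and $[\cF(X)]$ is not even partially
ordered.

Some of our steps have antecedents. Deriving additivity from the preservation
of parallelograms is an idea of Noll and Sch\"affer \cite{NS}; see also
\cite{LGI}. Their parallelograms are spanned by extreme rays, whereas ours are
built from nowhere dense sets of positive measure. We also adapt the reflection
argument of Vogt and V\"ais\"al\"a \cite{Vogt,Vaisala}. The comparison of two
compact topologies in Section~\ref{s:cont} is in the spirit of the theory of
unique preduals \cite{Godefroy}; see \cite{ACV} for real-valued Lipschitz
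functions.

Here is the plan. Section~\ref{s:aux} fixes a framework that covers both
$\cF(X)$ and $\cP(X)$. In Sections~\ref{s:box} and~\ref{s:lin}, we show that an
order isomorphism extends to a linear isometry. Its continuity and locality are
the subject of Sections~\ref{s:cont} and~\ref{s:loc}. The main result is proved
in Section~\ref{s:main}, and Section~\ref{s:last} contains consequences and
counterexamples. Unexplained terminology is that of \cite{BC}.

\section{Auxiliary results}\label{s:aux}

We begin with three classical properties.

\begin{fact}\label{f:basic}
Let $T\colon X\to X$.
\begin{enumerate}
\item[\rm(i)] $T\in\cF(X)$ if and only if $2T-\Id$ is nonexpansive.
\item[\rm(ii)] $T\in\cP(X)$ if and only if $T\in\cF(X)$ and $T$ is a gradient.
\item[\rm(iii)] If $T$ is monotone and continuous, then its fibres $T^{-1}p$
are convex.
\end{enumerate}
\end{fact}
\begin{proof}
These can be found in \cite[Chapters~4, 18 and~20]{BC}; item (ii) goes back to
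\cite{Moreau}.
\end{proof}

From now on, mappings that differ by a constant are identified; unless a
formula specifies otherwise, we use the representative with $T0=0$. Two cases
are treated at once:
\begin{itemize}
\item[(F)] $\cW=\cW(X)$ is the space of all Lipschitz mappings $X\to X$;
\item[(P)] $\cW=\cW(X)$ is the space of all Lipschitz gradients
$T=\nabla f_T$, where $f_T(0)=0$.
\end{itemize}
The norm $\|T\|$ is the Lipschitz constant. By Fact~\ref{f:basic}, the set
$[\cF(X)]$, respectively $[\cP(X)]$, is
\begin{equation}
\cB:=\big\{T\in\cW\ \big|\ \|T-\tfrac12\Id\|\le\tfrac12\big\},
\end{equation}
and $S\preceq T$ means that $T-S\in\cB$. The cocoercive mappings form the
pointed convex cone $\cC:=\bigcup_{c>0}c\cB$. We write $S\le T$ if $T-S\in\cC$,
and $[S,T]:=\{R\in\cW\mid S\le R\le T\}$. Subdividing segments shows that, on
$\cB$, the partial order $\le$ is the transitive closure of $\preceq$.
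\emph{Hence order isomorphisms preserve $\le$ in both directions, and they fix
$0$ and $\Id$.} We will often use that
\begin{equation}\label{e:flat}
0\le T\le A\ \text{ and }\ \scal{Ax-Ay}{x-y}=0\quad\Rightarrow\quad Tx=Ty.
\end{equation}

Note that $\pm T\le\|T\|\Id$, and that $T$ is monotone if and only if
$T+\eps\Id\ge0$ for all $\eps>0$. Call $T$ \emph{skew} if $T$ and $-T$ are
monotone. Then $\scal{Tx}{y}=-\scal{x}{Ty}$, so $T$ is linear. A linear
functional $\phi$ on $\cW$ is \emph{positive} if $\phi\ge0$ on $\cC$. It then
has norm $\phi(\Id)$, is nonnegative on monotone mappings, and vanishes on skew
ones. The basic examples are
\begin{equation}
\phi_{x,y}(T):=\scal{Tx-Ty}{x-y}.
\end{equation}

For a net in $\cW$, we write $T_\alpha\wk T$ if it is bounded and
$T_\alpha x\to Tx$ weakly for every $x$. In that event
$\scal{T_\alpha\cdot}{w}\to\scal{T\cdot}{w}$ uniformly on compact sets, for
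every $w$. In particular, limits of gradients are gradients, and the potentials
converge uniformly on compact sets. By Tychonoff's theorem, closed balls in
$\cW$ are compact for pointwise weak convergence. The notation $V\uparrow X$
refers to the directed set of finite-dimensional subspaces of $X$.

\begin{lemma}\name{monotone nets}\label{l:nets}
A net in $\cB$ that is increasing or decreasing for $\preceq$ converges for
$\wk$, and order isomorphisms preserve its limit.
\end{lemma}
\begin{proof}
Suppose that $T_\alpha\preceq T_\beta$ whenever $\alpha\le\beta$. Because $\cB$
is closed, every cluster point is a least upper bound of the net for $\preceq$.
By antisymmetry there is only one such bound, and by compactness the net
converges to it. Order isomorphisms preserve least upper bounds. The decreasing
case is analogous.
\end{proof}

A \emph{cutoff} is a function $\chi\colon X\to[0,1]$ with bounded support and
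Lipschitz gradient. Put $\chi\diamond T:=\chi T$ in case (F), and
$\chi\diamond T:=\nabla(\chi f_T)$ in case (P). The operator
$T\mapsto\chi\diamond T$ is linear and bounded, and it preserves $\wk$. We also
need the proximal mappings
\begin{equation}
D_{x,\rho}:=\Id-\PP_{\ball(x;\rho)},
\end{equation}
where $\ball(x;\rho)$ is the closed ball of radius $\rho>0$ and $\PP_C$ is the
projector onto $C$.

\begin{lemma}\label{l:flat}
The following hold.
\begin{enumerate}
\item[\rm(i)] If $\|T\|\le1$ and $T$ is constant on $\ball(x;2\rho)$, then
$2D_{x,\rho}\pm T\in4\cB$.
\item[\rm(ii)] $\cW$ is spanned by those elements of $\cC$ that are constant on
some ball.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): We need $\|2\PP_{\ball(x;\rho)}\mp T\|\le2$. The Lipschitz estimate is
clear on segments inside $\ball(x;2\rho)$. It also holds on segments outside,
where the derivative of the projector has norm at most $1/2$. Every segment is
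a union of at most three such pieces.

(ii): Take a cutoff $\chi$ that equals $1$ on a ball. Each of $\chi\diamond T$
and $T-\chi\diamond T$ is constant on some ball. Now rescale and use (i).
\end{proof}

For $u\neq0$ and $\gamma\in L^\infty(\RR)$, define the \emph{ridge mapping}
\begin{equation}
R_u(\gamma)\colon x\mapsto\Big(\int_0^{\scal ux}\gamma(s)\,ds\Big)u,
\qquad\text{and set}\qquad \cR_u:=\{R_u(\gamma)\mid\gamma\in L^\infty(\RR)\}.
\end{equation}
Ridge mappings are gradients, and $R_u(\gamma)\ge0$ if and only if
$\gamma\ge0$. We write $u\otimes u:=R_u(1)$.

\begin{lemma}\name{density}\label{l:dense}
Let $\cW_0$ be a linear subspace of $\cW$ that is closed under $\wk$. Suppose
that it contains all mappings $x\mapsto\sin(\scal ux+s)v$, with $v=u$ in case
{\rm(P)}. Then $\cW_0=\cW$.
\end{lemma}
\begin{proof}
Since $\PP_VT\PP_V\wk T$ as $V\uparrow X$, we may take $X=\RR^n$. If $\chi$ is
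a cutoff equal to $1$ near $0$, then $\chi(\cdot/k)\diamond T\wk T$ as
$k\to\infty$; the sequence is bounded because $T$ grows at most linearly and
$f_T$ at most quadratically. After mollification, we may thus assume that $T$,
respectively $f_T$, is smooth and compactly supported. Its Fourier transform
decays rapidly, so Riemann sums of the inversion integral give a sequence in
$\cW_0$ converging to $T$ for $\wk$.
\end{proof}

The next lemma recovers a sum from purely order-theoretic data.

\begin{lemma}\name{products are sums}\label{l:product}
Let $K\in\cC$, and let $I_1,I_2$ be partially ordered sets with least element
$0$ and greatest element $1$. If $\Theta\colon I_1\times I_2\to([0,K],\le)$ is
an isomorphism of partially ordered sets, then $\Theta(1,0)+\Theta(0,1)=K$.
\end{lemma}
\begin{proof}
The only common lower bound of $G:=\Theta(1,0)$ and $H:=\Theta(0,1)$ in $[0,K]$
is $0$. Write $K-G=\Theta(s,t)$ and put $M:=\Theta(s,0)$. Then $M\le G$ and
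$G\le G+M\le K$, so $G+M=\Theta(1,t')$ for some $t'$. The element
$N:=\Theta(0,t')$ satisfies $N\le H$ and $N\le G+M\le2G$. Thus $N/2$ is a
common lower bound of $G$ and $H$. We obtain successively $N=0$, $t'=0$, $M=0$,
and $s=0$. Hence $K-G\le H$. Applying this to $K-\Theta$, with the orders of
$I_1$ and $I_2$ reversed, gives $H\le K-G$.
\end{proof}

A \emph{state} is a positive functional with $\phi(\Id)=1$. The states form a
weak$^*$ compact convex set, whose extreme points are called \emph{pure}.

\begin{fact}\label{f:pure}
If $\phi$ is a pure state, $\phi(Z)=0$, and $\eps>0$, then there is $H\ge0$
with $H\ge Z$ and $\phi(H)<\eps$.
\end{fact}
\begin{proof}
This is classical (see \cite{Hayes}); we recall the argument. The functional
$p(T):=\inf\{\phi(H)\mid H\ge0,\ H\ge T\}$ is sublinear, so there is a linear
$\psi\le p$ with $\psi(Z)=p(Z)$. On $\cC$ we have $0\le\psi\le\phi$. By purity,
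$\psi$ is a multiple of $\phi$, and so $p(Z)=0$.
\end{proof}

\begin{fact}\name{Wigner}\label{f:wigner}
Let $\RR u\mapsto\RR u'$ be a bijection between the one-dimensional subspaces
of $X$ and those of $Y$ such that $|\scal{u'}{v'}|=|\scal uv|$ for unit
representatives. Then it is induced by a surjective linear isometry.
\end{fact}
\begin{proof}
The real case is covered in \cite{Ratz} and \cite{Geher}.
\end{proof}

\section{Order intervals that split}\label{s:box}

In this section and the next, $\Phi\colon\cB(X)\to\cB(Y)$ is an order
isomorphism. The following lemma has no counterpart for linear operators. It is
what will rule out fractional linear symmetries.

\begin{lemma}\name{splitting}\label{l:split}
Let $u_1,\dots,u_n$ be linearly independent, let $E\subseteq\RR$ be closed and
nowhere dense, and set $A_E:=\sum_iR_{u_i}(1_E)$. Then
\begin{equation}
[0,A_E]=\Big\{\sum_iR_{u_i}(\gamma_i)\ \Big|\ 0\le\gamma_i\le1_E\Big\},
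\end{equation}
and $\le$ is the componentwise order of the tuples $(\gamma_i)$. Moreover,
$[0,u\otimes u]\subseteq\cR_u$ for all $u\ne0$.
\end{lemma}
\begin{proof}
We start with an observation. Suppose that $0\le T\le A$, and that $A$ is
constant on every segment parallel to $w$ in an open set $O$. By
\eqref{e:flat}, so is $T$. For $x,y$ near a given point of $O$ and a small
fixed $t>0$, monotonicity at the points $x\pm tw$ and $y$ gives
\[
t\,|\scal{Tx-Ty}{w}|\le\scal{Tx-Ty}{x-y}\le\|T\|\,\|x-y\|^2 .
\]
Therefore $\scal{T\cdot}{w}$ is locally constant on $O$. Taking
$A=u\otimes u$, $O=X$, and $w\perp u$ proves the last assertion.

Now let $0\le T\le A_E$, and choose $w_1,\dots,w_n$ with
$\scal{u_i}{w_j}=\delta_{ij}$. The observation, with $O=X$ and $w$ orthogonal
to all $u_i$, shows that $T=\sum_i\scal{T\cdot}{w_i}u_i$. With $w=w_i$ and
$O=\{x\mid\scal{u_i}x\notin E\}$, it shows that $\scal{T\cdot}{w_i}$ is
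constant on the hyperplane $\scal{u_i}x=s$ whenever $s\notin E$. Such $s$ are
dense, so the same is true for all $s$. Thus $T=\sum_iR_{u_i}(\gamma_i)$.
Testing monotonicity on the lines $\RR w_i$, we see that a sum of this form
lies in $\cC$ exactly when all $\gamma_i\ge0$. The result follows.
\end{proof}

\begin{lemma}\name{additivity at zero}\label{l:add0}
Let $u_1,\dots,u_n$ be linearly independent, and suppose that
$A:=\sum_iu_i\otimes u_i$ has norm at most $1$. Then
$\Phi A=\sum_i\Phi(u_i\otimes u_i)$.
\end{lemma}
\begin{proof}
If $T=\sum_iR_{u_i}(\gamma_i)$ with $0\le\gamma_i\le1$, then
$Tx-Ty=\sum_ic_i(u_i\otimes u_i)(x-y)$ for some $c_i\in[0,1]$; hence
$T\in\|A\|\cB$. Let $E$ and $A_E$ be as in Lemma~\ref{l:split}. It follows that
$[0,A_E]\subseteq\cB$, and that $\le$ and $\preceq$ agree on $[0,A_E]$. They
therefore also agree on its image $\cB\cap[0,K]$, where $K:=\Phi A_E$.

We claim that this image is all of $[0,K]$. Let $R\in[0,K]$, and take an
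integer $N\ge1$ with $R/N\in\cB$. Suppose that $K-jR/N\in\cB$ for some
$0\le j<N$, as is the case for $j=0$. Then $R/N\le K-jR/N$ are two elements of
$\cB\cap[0,K]$, so their difference $K-(j+1)R/N$ lies in $\cB$. By induction,
$K-R\in\cB$. As $R\mapsto K-R$ permutes $[0,K]$, the claim holds.

By Lemmas~\ref{l:split} and~\ref{l:product}, and by induction on $n$, we get
$\Phi A_E=\sum_i\Phi R_{u_i}(1_E)$. Finally, let $E$ run through an increasing
sequence of closed nowhere dense sets whose union has full measure, and apply
Lemma~\ref{l:nets}.
\end{proof}

For $0<\delta\le1/2$, set
\begin{equation}
\cB_\delta:=\{T\mid T\pm\delta\Id\in\cB\}
=\{T\in\cB\mid\delta\Id\preceq T\preceq(1-\delta)\Id\}.
\end{equation}
This set contains $\ball(\frac12\Id;\frac12-\delta)$. By the parallelogram law,
its elements satisfy $\|T-\frac12\Id\|^2\le\frac14-\delta^2$. So the norm
interior of $\cB$ is $\inte\cB=\bigcup_\delta\cB_\delta$.

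\begin{lemma}\label{l:scalar}
We have $\Phi(t\Id)=t\Id$ for $t\in[0,1]$. Consequently, $\Phi$ maps
$\cB_\delta(X)$ onto $\cB_\delta(Y)$, and $\inte\cB(X)$ onto $\inte\cB(Y)$.
\end{lemma}
\begin{proof}
Let $V$ be a plane with orthonormal basis $e_1,e_2$, and let $J$ be its
rotation by $\pi/2$. Put $m(t):=\Phi(t\PP_V)$ and $p(u):=\Phi(u\otimes u)$.
Lemma~\ref{l:add0} gives $p(u)+p(Ju)=m(\|u\|^2)$ for $u\in V$ with
$0<\|u\|\le1$. For $s,t\in\left]0,1\right]$ and
$u_\pm:=(\sqrt s\,e_1\pm\sqrt t\,e_2)/\sqrt2$, it also gives
\begin{align*}
p(u_+)+p(u_-)&=p(\sqrt s\,e_1)+p(\sqrt t\,e_2),\\
p(Ju_+)+p(Ju_-)&=p(\sqrt s\,e_2)+p(\sqrt t\,e_1).
\end{align*}
Adding, we find $2m((s+t)/2)=m(s)+m(t)$. By Lemma~\ref{l:nets}, $m$ is
continuous on $[0,1]$ for $\wk$; thus $m(t)=tm(1)$.

If $V$ has an orthonormal basis $e_1,\dots,e_n$ with $n\ge2$, then
Lemma~\ref{l:add0} yields
$(n-1)\Phi(t\PP_V)=\sum_{i<j}\Phi(t\PP_{\operatorname{span}\{e_i,e_j\}})$.
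Hence again $\Phi(t\PP_V)=t\Phi(\PP_V)$. Now let $V\uparrow X$.
\end{proof}

\begin{lemma}\name{additivity in the interior}\label{l:add}
Let $u,v$ be linearly independent, set $A:=u\otimes u+v\otimes v$, and suppose
that $\ball(S;\|A\|)\subseteq\inte\cB$. Then
\[
\Phi(S+A)+\Phi S=\Phi(S+u\otimes u)+\Phi(S+v\otimes v).
\]
\end{lemma}
\begin{proof}
Form $A_E$ from $u$ and $v$. Since $[0,A_E]\subseteq\|A\|\cB$, the interval
$[S,S+A_E]$ lies in $\inte\cB$. Its image is $\cB\cap\Pi$, where
$\Pi:=[\Phi S,\Phi(S+A_E)]$. By Lemma~\ref{l:scalar}, this image lies in
$\inte\cB$. So it is a nonempty open and closed subset of the convex set $\Pi$,
and hence equals $\Pi$. Apply Lemma~\ref{l:product} to $\Pi-\Phi S$, and let
$E$ increase as in the proof of Lemma~\ref{l:add0}.
\end{proof}

\section{Automatic linearity}\label{s:lin}

We first show that $\Phi$ commutes with the addition of multiples of $\Id$.

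\begin{lemma}\label{l:shift}
If $S\in\inte\cB$ and $S+t\Id\in\cB$, then $\Phi(S+t\Id)=\Phi S+t\Id$.
\end{lemma}
\begin{proof}
\emph{Step 1: $\Phi(S+t\Id)$ is affine in $t$.}
Let $t>0$ satisfy $\ball(S;4t)\subseteq\inte\cB$, and let
$2\le\dim V<\infty$. Choose orthogonal bases $(u_i)$ and $(v_j)$ of $V$,
consisting of vectors of norm $\sqrt t$, such that no $u_i$ is parallel to a
$v_j$. Put $S_{i,j}:=S+\sum_{k\le i}u_k\otimes u_k+\sum_{k\le j}v_k\otimes v_k$.
By Lemma~\ref{l:add},
\[
\Phi S_{i,j}-\Phi S_{i-1,j}-\Phi S_{i,j-1}+\Phi S_{i-1,j-1}=0 .
\]
Summing over $i$ and $j$ gives $\Phi(S+2t\PP_V)+\Phi S=2\Phi(S+t\PP_V)$.
Letting $V\uparrow X$, we may replace $\PP_V$ by $\Id$. Since
$t\mapsto\Phi(S+t\Id)$ is continuous for $\wk$ by Lemma~\ref{l:nets}, it is
affine on its whole domain.

For $G\in\inte\cB(Y)$, we can thus define $\Delta(G)\in\cW(Y)$ by
$\Phi(\Phi^{-1}G+t\Id)=G+t\Delta(G)$. By Lemma~\ref{l:scalar},
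$\Delta(s\Id)=\Id$ for $0<s<1$. Taking $t=\pm\delta$, we see that
\begin{equation}\label{e:Delta}
G\le G'\ \text{in}\ \cB_\delta(Y)\quad\Rightarrow\quad
\pm\delta\big(\Delta(G')-\Delta(G)\big)\le G'-G .
\end{equation}

\emph{Step 2: $\Delta(G)-\Id$ is skew.}
Let $\phi$ be a pure state. Put $s:=\phi(G)\in\left]0,1\right[$ and
$Z:=G-s\Id$. Some $\cB_\delta$ contains a neighbourhood of the segment from
$s\Id$ to $G$. Given $\eps>0$, take $H$ from Fact~\ref{f:pure}, and set
$G_j:=s\Id+jZ/N$. For large $N$, the elements $G_j+H/N$ lie in $\cB_\delta$,
and they dominate both $G_j$ and $G_{j+1}$. Two applications of
\eqref{e:Delta} give
\[
\delta\,\big|\phi\big(\Delta(G_{j+1})-\Delta(G_j)\big)\big|
\le\big(\phi(H)+\phi(H-Z)\big)/N\le2\eps/N .
\]
Summing over $j$ and letting $\eps\downarrow0$, we get
$\phi(\Delta(G)-\Id)=0$. By the Krein--Milman theorem, this holds for all
states, and hence for all $\phi_{x,y}$.

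\emph{Step 3: $\Delta(G)=\Id$.}
Suppose that $G\le G'$ in $\inte\cB(Y)$ and that $G'-G$ is constant on a ball.
By \eqref{e:Delta} and \eqref{e:flat}, $\Delta(G')-\Delta(G)$ is constant on
that ball. It is linear by Step~2, so it is zero. For an arbitrary
$G\in\inte\cB(Y)$, Lemma~\ref{l:flat}(ii) gives
$G-\frac12\Id=\sum_{i=1}^k\pm H_i$, where each $H_i\in\cC$ is constant on a
ball. Walk from $\frac12\Id$ to $G$ by repeating the steps
$\pm H_1/N,\dots,\pm H_k/N$ a total of $N$ times. For large $N$ the walk stays
in $\inte\cB$, and no step changes $\Delta$.
\end{proof}

\begin{theorem}\name{automatic linearity}\label{t:lin}
$\Phi$ is the restriction of a surjective linear isometry
$L\colon\cW(X)\to\cW(Y)$ with $L\Id=\Id$.
\end{theorem}
\begin{proof}
Set $\nu(T):=\min\{t\ge0\mid t\Id\pm T\in\cB\}$, with $\min\varnothing=\infty$.
Then $\nu$ is even, and
\begin{equation}\label{e:nu}
\nu(2T)\ge2\nu(T),\qquad \|T\|^2\le\nu(T),\qquad
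\nu(T)\le\|T\|\ \text{ if }\|T\|\le\tfrac12 .
\end{equation}
For the middle estimate, add the inequalities expressing that $t\Id\pm T$ are
firmly nonexpansive. Let $S,T\in\cB_\delta$ and $0\le t\le\delta$. Then
$t\Id\pm(T-S)\in\cB$ means that $S\preceq T+t\Id$ and $T\preceq S+t\Id$. So
Lemma~\ref{l:shift} implies
\begin{equation}\label{e:nuiso}
\nu(\Phi T-\Phi S)=\nu(T-S)\quad\text{whenever one side is at most $\delta$.}
\end{equation}
In particular, $\Phi$ is norm continuous on $\inte\cB$.

Fix $S_0\in\inte\cB$, and choose $\delta$ such that
$\ball(S_0;\delta)\subseteq\cB_\delta(X)$ and
$\ball(\Phi S_0;\delta)\subseteq\cB_\delta(Y)$. Let $\eps:=\delta^2/16$, let
$S,T\in\ball(S_0;\eps/2)$, and put
\[
\cH:=\{R\in\cW(X)\mid\nu(R-S)\le\eps,\ \nu(R-T)\le\eps\}.
\]
Define $\cH'\subseteq\cW(Y)$ in the same way from $\Phi S$ and $\Phi T$. By
\eqref{e:nu} and \eqref{e:nuiso}, $\cH\subseteq\ball(S_0;\delta/2)$ and
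$\cH'\subseteq\ball(\Phi S_0;\delta/2)$, and $\Phi$ maps $\cH$ onto $\cH'$
preserving $\nu$ of differences.

We now use the reflection argument of \cite{Vogt,Vaisala}. The set $\cH$
contains $M:=(S+T)/2$. Let $\mathcal G$ be the group of bijections of $\cH$
that preserve $\nu$ of differences. It contains $r\colon R\mapsto2M-R$. For
$g\in\mathcal G$,
\[
\nu(g^{-1}rgM-M)=\nu(rgM-gM)=\nu\big(2(M-gM)\big)\ge2\nu(gM-M).
\]
Hence the finite number $\sup_{g}\nu(gM-M)$ is zero, and every $g$ fixes $M$.
Apply this to $g=\Phi^{-1}r'\Phi$, where $r'R:=\Phi S+\Phi T-R$. We obtain
$\Phi M=(\Phi S+\Phi T)/2$.

Being continuous and locally midpoint preserving, $\Phi$ agrees on $\inte\cB$
with an affine map $L$. By Lemma~\ref{l:scalar}, $L$ is linear, $L\Id=\Id$, and
$L$ maps the open ball $\inte\cB(X)$ bijectively onto $\inte\cB(Y)$. So $L$ is
a surjective isometry, and its restriction to $\cB$ is an order isomorphism.
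Finally, let $T\in\cB$. For $s,t\in\left]0,1\right[$, the element
$t((1-s)T+s\Id)$ lies in $\inte\cB$. Letting $t\uparrow1$ and then
$s\downarrow0$, we deduce from Lemma~\ref{l:nets} that $\Phi T=LT$.
\end{proof}

\section{Automatic continuity}\label{s:cont}

From here until the end of Section~\ref{s:main},
\begin{equation}\label{e:L}
\text{$L\colon\cW(X)\to\cW(Y)$ is a surjective linear isometry with $L\Id=\Id$.}
\end{equation}
Both $L$ and $L^{-1}$ preserve $\cB$ and $\cC$, and hence monotone and skew
mappings. Call a functional $\phi$ \emph{normal} if it is positive and if
$T_\alpha\wk0$ implies $\phi(T_\alpha)\to0$. Each $\phi_{x,y}$ is normal.

\begin{theorem}\name{automatic continuity}\label{t:cont}
If $\phi$ is normal on $\cW(Y)$, then $\phi\circ L$ is normal.
\end{theorem}
\begin{proof}
Let $T_\alpha\wk0$ with $\|T_\alpha\|\le1$, and let $\mathfrak U$ be any
ultrafilter on the index set that contains all tails. For a bounded family
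$(G_\alpha)$ in $\cW(X)$, compactness allows us to define
\[
\Lambda(G_\alpha):=L^{-1}\big(\lim\nolimits_{\mathfrak U}LG_\alpha\big),
\]
the limit being pointwise weak. Since $\phi$ vanishes on skew mappings, it
suffices to show that $K:=\Lambda(T_\alpha)$ is skew.

The map $\Lambda$ is linear, it sends a constant family to its value, and
$\|\Lambda(G_\alpha)\|\le\limsup\|G_\alpha\|$. It sends families in $\cB$ into
$\cB$, and families of monotone mappings to monotone mappings. It is also
\emph{local}: if all $G_\alpha$ are constant on a connected open set, then so
is $\Lambda(G_\alpha)$. Indeed, suppose that $\|G_\alpha\|\le1$ and that the
set contains $\ball(z;2\rho)$. Lemma~\ref{l:flat}(i) gives
$2D_{z,\rho}\pm\Lambda(G_\alpha)\in4\cB$, so $\Lambda(G_\alpha)$ is constant on
$\ball(z;\rho)$ by \eqref{e:flat}.

Fix $x\ne y$. Let $\sigma$ be the segment joining them, $e$ its unit direction,
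and $v\perp e$ a unit vector. Let $0<\eps<1$. The letter $c$ denotes constants
independent of $\eps$ and $\alpha$. Put $\chi:=\eta(d_\sigma^2/\eps^2)$, where
$d_\sigma$ is the distance to $\sigma$, and $\eta\colon\RR\to[0,1]$ is smooth,
equal to $1$ on $[0,1]$, and equal to $0$ on $\left[4,\infty\right[$. Then
$\nabla\chi$ is bounded by $c/\eps$ and has Lipschitz constant at most
$c/\eps^2$. Moreover, $\chi=1$ on $\{d_\sigma<\eps\}$ and $\chi=0$ on
$O:=\{d_\sigma>2\eps\}$. The set $O$ contains $\sigma+3\eps v$, and it is
connected because $\dim X\ge2$.

\emph{Case} (P).
The potentials $f_{T_\alpha}$ tend to $0$ uniformly on $\sigma$. Outside $O$ we
have $\|T_\alpha z\|\le c$, and hence eventually $|f_{T_\alpha}(z)|\le c\eps$.
By the product rule, $K':=\Lambda(\chi\diamond T_\alpha)$ has norm at most
$c/\eps$. By locality, $K'$ is constant on $O$, and $K-K'$ is constant near
$\sigma$. So, up to a constant, $K'=\nabla g$ with $g=0$ on $O$, and $f_K-g$ is
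affine on $\sigma$. For $z\in\sigma$, Taylor's formula at $z+3\eps v$ gives
$|g(z)|\le c\eps$. Therefore
\[
\big|f_K(x)+f_K(y)-2f_K\big((x+y)/2\big)\big|\le c\eps .
\]
As $\eps$, $x$ and $y$ are arbitrary, $f_K$ is affine and $K=0$.

\emph{Case} (F).
Let $\pi$ be the projector onto the line through $x$ and $y$. Put
$Q:=\Id-e\otimes e$ and $N_\alpha:=QT_\alpha\pi$. Since
$|\phi_{z,z'}(N_\alpha)|\le\|z-z'\|\,\|Q(z-z')\|$, the mappings
$\eps\Id+\eps^{-1}Q\pm N_\alpha$ are monotone. Applying $\Lambda$ yields
$|\phi_{x,y}(\Lambda(N_\alpha))|\le c\eps$.

The $2$-Lipschitz mappings $G_\alpha:=T_\alpha-QT_\alpha\pi$ equal
$\scal{T_\alpha\cdot}{e}e$ on $\sigma$, so they tend to $0$ uniformly there.
Eventually $\|G_\alpha z\|\le c\eps$ outside $O$, and thus
$K':=\Lambda(\chi G_\alpha)$ has norm at most $c$. As $K'$ is constant on $O$,
we get $\|K'x-K'y\|\le c\eps$. Also, $\Lambda(G_\alpha)-K'$ is constant on
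$\sigma$. Altogether $|\phi_{x,y}(K)|\le c\eps$, and so $K$ is skew.
\end{proof}

\section{Localization of normal functionals}\label{s:loc}

In this section, we show that $L$ keeps apart two ridge mappings that vary on
separated half-spaces.

For a line $\ell(t)=x_0+tw$ with $\|w\|=1$, and for $T\in\cW$, put
\begin{equation}
\dot T_\ell(t):=\frac{d}{dt}\scal{T\ell(t)}{w}.
\end{equation}
Then $\dot T:=(\dot T_\ell)_\ell$ belongs to the space $\mathcal Z$ of bounded
families in $L^\infty(\RR)$ indexed by all lines. Norm, order and product in
$\mathcal Z$ are the natural ones. An expression in $x$ and $w$ is read as an
element of $\mathcal Z$ by substituting $x=\ell(t)$. Note that $T$ is monotone
if and only if $\dot T\ge0$.

Write $D_\rho:=D_{0,\rho}$. Then $\dot D_\rho\ge1/2$ where $\|x\|>2\rho$, and
$D_\rho\wk0$ as $\rho\to\infty$. Given a finite-dimensional subspace $V$, and
numbers $\rho\ge1$ and $0<\eps\le1$, set
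\begin{equation}\label{e:H}
Q:=\Id-\PP_V,\qquad M:=\PP_V+2\rho\eps^{-1}Q,\qquad
H:=\eps^{-1}Q+2MD_\rho M .
\end{equation}
The mapping $H$ is a monotone gradient, it vanishes on $V\cap\ball(0;\rho)$,
and $H\wk2D_\rho$ as $V\uparrow X$. Furthermore,
\begin{equation}\label{e:Hbound}
\min\{1,\|Qx\|\}+\|Qw\|\le2\eps+\dot H .
\end{equation}
Indeed, $\|Qw\|\le\eps+\eps^{-1}\|Qw\|^2$. If $\|Qx\|>\eps$, then
$\|Mx\|>2\rho$, and the second term of $H$ contributes at least
$\|Mw\|^2\ge1$.

\begin{lemma}\name{decomposition}\label{l:decomp}
Let $u\ne0$ and $s<s'$, and set
\begin{equation}\label{e:ramps}
A:=R_u(1_{]-\infty,s]}),\qquad B:=R_u(1_{[s',\infty[}).
\end{equation}
Every normal $\phi$ is a sum $\psi+\psi'$ of normal functionals with
$\psi(A)=\psi'(B)=0$.
\end{lemma}
\begin{proof}
Since $\|\dot T\|_\infty\Id\pm T$ are monotone,
$|\phi(T)|\le\phi(\Id)\|\dot T\|_\infty$. The Hahn--Banach theorem provides a
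functional $\mu$ on $\mathcal Z$ with $\mu(\dot T)=\phi(T)$ and
$\|\mu\|=\mu(1)$. The latter condition makes $\mu$ positive. Let
$\chi(x):=\eta(\scal ux)$, where $\eta\colon\RR\to[0,1]$ is smooth, $\eta=0$ on
$\left]-\infty,s\right]$, and $\eta=1$ on $\left[s',\infty\right[$. Then
\[
\psi(T):=\mu(\chi\dot T)\quad\text{and}\quad\psi'(T):=\mu\big((1-\chi)\dot T\big)
\]
are positive, their sum is $\phi$, and $\psi(A)=\psi'(B)=0$.

It remains to prove that $\psi$ is normal. Multiplying $\chi$ by a cutoff equal
to $1$ on $\ball(0;2\rho)$ changes $\psi$ by at most $2\phi(D_\rho)$ in norm,
and this tends to $0$ as $\rho\to\infty$. We may therefore assume that $\chi$
is a cutoff, supported in $\ball(0;r)$, say.

Let $T_\alpha\wk0$ with $\|T_\alpha\|\le1$, and put
$G_\alpha:=\chi\diamond T_\alpha$. Then $\mu(\dot G_\alpha)=\phi(G_\alpha)\to0$.
The difference $\zeta_\alpha:=\dot G_\alpha-\chi\dot T_\alpha$ vanishes where
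$\|x\|>r$, and the product rule gives
\[
|\zeta_\alpha|\le c\big(|\scal{T_\alpha x}{w}|+|f_\alpha(x)|\big).
\]
Here $f_\alpha:=f_{T_\alpha}$ in case (P), $f_\alpha:=0$ in case (F), and the
constants $c$ depend only on $\chi$ and $r$. Given $\eps\in\left]0,1\right]$,
choose first $\rho$ and then $V$ in \eqref{e:H} so that $\phi(H)\le\eps$.
Eventually $\|\PP_VT_\alpha z\|+|f_\alpha(z)|\le\eps$ for all $z$ in the
compact set $V\cap\ball(0;r)$. For $\|x\|\le r$, comparison with $z=\PP_Vx$
then yields
\[
|\scal{T_\alpha x}{w}|+|f_\alpha(x)|\le\eps+(1+r)\|Qx\|+r\|Qw\| .
\]
By \eqref{e:Hbound}, $|\zeta_\alpha|\le c(\eps+\dot H)$, and so
$|\mu(\zeta_\alpha)|\le c\eps(\phi(\Id)+1)$ eventually. Hence
$\psi(T_\alpha)\to0$.
\end{proof}

Let $\ell$ be a line with unit direction $e$, and let $\pi$ be the projector
onto it. We put $T^\ell:=(e\otimes e)T\pi$. This is the unique $N\in\cR_e$ with
$\dot N_\ell=\dot T_\ell$.

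\begin{lemma}\label{l:line}
Let $\sigma$ be a segment of $\ell$. Let $\psi$ be a normal functional that
vanishes on every monotone gradient in $\cW$ that is constant on $\sigma$. Then
$\psi(T)=\psi(T^\ell)$ for all $T\in\cW$.
\end{lemma}
\begin{proof}
After a translation, the line is a subspace $V$, and
$\sigma\subseteq\ball(0;\rho)$ for some $\rho\ge1$. By Lemma~\ref{l:dense}, we
may assume that the derivative $T'$ exists and is bounded and Lipschitz. For
$G:=T-T^\ell$, \eqref{e:Hbound} then gives
\[
|\dot G|=\big|\scal{T'(x)w}{w}-\scal{T'(\PP_Vx)\PP_Vw}{\PP_Vw}\big|
\le c(2\eps+\dot H),
\]
with $c$ depending only on $T$. Thus $c(2\eps\Id+H)\pm G$ are monotone. Since
$\psi(H)=0$, we get $|\psi(G)|\le2c\eps\psi(\Id)$. Let $\eps\downarrow0$.
\end{proof}

Let us call $S,T\in\cC$ \emph{disjoint} if $\dot S\,\dot T=0$.

\begin{corollary}\label{c:disjoint}
For $A$ and $B$ as in \eqref{e:ramps}, $LA$ and $LB$ are disjoint.
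\end{corollary}
\begin{proof}
Put $S:=LA$ and $T:=LB$. Let $\ell$ be a line in $Y$ with direction $e$, and
let $x,y$ be points on it. Define $N\in\cR_e$ by
$\dot N_\ell=\min\{\dot S_\ell,\dot T_\ell\}$. By Theorem~\ref{t:cont}, applied
to $L$ and to $L^{-1}$, and by Lemma~\ref{l:decomp}, we can write
$\phi_{x,y}=\psi+\psi'$ with $\psi,\psi'$ normal and $\psi(S)=\psi'(T)=0$.
Being dominated by $\phi_{x,y}$, both functionals satisfy the hypothesis of
Lemma~\ref{l:line}. Therefore $0\le\psi(N)\le\psi(S^\ell)=\psi(S)=0$, and
likewise $\psi'(N)=0$. So $\phi_{x,y}(N)=0$ for all $x,y$ on $\ell$; that is,
$\dot N_\ell=0$.
\end{proof}

\section{The symmetries of the resolvent order}\label{s:main}

Disjointness turns out to be a very restrictive condition.

\begin{lemma}\name{disjoint mappings are ridge mappings}\label{l:ridge}
If $S,T\in\cC\smallsetminus\{0\}$ are disjoint, then they belong to a common
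space $\cR_u$.
\end{lemma}
\begin{proof}
By \eqref{e:flat}, an element of $\cC$ with range in $\RR u$ lies in $\cR_u$.
It thus suffices to show that both ranges lie in one line.

\emph{Step 1: if $X=\RR^2$, then each of the two ranges lies in a line.}
At a point of differentiability, $\scal{S'(x)w}{w}=0$ implies $S'(x)w=0$ by
cocoercivity, and similarly for $T$. Using Fubini's theorem for three pairwise
independent directions, we see that
\begin{equation}\label{e:ae}
S'(x)=0\quad\text{or}\quad T'(x)=0\qquad\text{for almost every $x$.}
\end{equation}
Suppose that the range of $S$ lies in no line, and fix $p\in\RR^2$. There are
$y_1,y_2$ such that the vectors $n_i:=p-Sy_i$ are independent. For small
$\eps>0$, the open convex cones $K_i:=\{z\mid\scal z{n_i}+\eps\|z\|<0\}$
satisfy $K_1\cap K_2\ne\varnothing$ and $K_1+K_2=\RR^2$. Take a smooth
$\chi\colon\RR^2\to[0,1]$ supported in $\ball(p;\eps)$ with $\chi(p)>0$, and
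put $\kappa:=\chi\circ S$. For each component $g$ of $T$, \eqref{e:ae} gives,
in the sense of distributions,
\[
\partial_1(\kappa\,\partial_2g)-\partial_2(\kappa\,\partial_1g)
=\partial_1\kappa\,\partial_2g-\partial_2\kappa\,\partial_1g=0 .
\]
(The first identity holds for all Lipschitz functions, by mollifying $g$.)
Hence $\kappa T'=G'$ almost everywhere for a Lipschitz mapping $G$, which is
monotone since $\kappa\ge0$. If $\kappa(x)\ne0$, then
\[
0\le\scal{x-y_i}{Sx-Sy_i}\le\scal{x-y_i}{n_i}+\eps\|x-y_i\| .
\]
So $G$ is constant on each of the sets $y_i+K_i$. These two sets intersect, and
the convex hull of their union is $\RR^2$. By Fact~\ref{f:basic}(iii), $G$ is
constant. Thus $T'=0$ almost everywhere on the preimage under $S$ of a
neighbourhood of $p$. Countably many such neighbourhoods cover $\RR^2$, so
$T=0$, a contradiction. The roles of $S$ and $T$ are symmetric.

\emph{Step 2: the general case.}
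Suppose that $u:=Sx$ and $v:=Ty$ are independent for some $x,y$, and let $V$ be
their span. The mappings $S_V:=\PP_VS|_V$ and $T_V:=\PP_VT|_V$ are cocoercive
and disjoint. If $S_V$ vanishes on a line $\RR z\subseteq V$, then so does $S$,
by \eqref{e:flat}. In that case $\scal{u}{x-tz}\ge0$ for all $t\in\RR$, whence
$z\perp u$. The same holds for $T_V$ and $v$. So $S_V$ and $T_V$ are nonzero.
By Step~1 they are ridge mappings, and their directions must be $u$ and $v$.
Since $u$ and $v$ are independent, both derivatives are nonzero on a common set
of positive area. This contradicts \eqref{e:ae}. Hence every value of $S$ is
parallel to every value of $T$.
\end{proof}

For a similarity $h$, the map $T\mapsto h^{-1}Th$ is linear modulo constants
and preserves gradients, so it satisfies \eqref{e:L}. There are no other
examples.

\begin{theorem}\name{unital isometries}\label{t:iso}
There is a similarity $h\colon Y\to X$ such that $LT=h^{-1}Th$ for all
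$T\in\cW(X)$.
\end{theorem}
\begin{proof}
\emph{Step 1: the directions.}
Let $\|u\|=1$ and $A_s:=R_u(1_{]-\infty,s]})$. Any two of the $A_s$ can be
paired with the same $B$ in \eqref{e:ramps}. By Corollary~\ref{c:disjoint} and
Lemma~\ref{l:ridge}, all $LA_s$ therefore lie in one space $\cR_{u'}$, where
$\|u'\|=1$. By Lemma~\ref{l:nets}, so does $L(u\otimes u)$; being in $\cB$, it
satisfies $L(u\otimes u)\le u'\otimes u'$. As $[0,u\otimes u]$ spans $\cR_u$,
Lemma~\ref{l:split} gives $L\cR_u\subseteq\cR_{u'}$. The same applies to
$L^{-1}$. So $\RR u\mapsto\RR u'$ is a bijection, $L\cR_u=\cR_{u'}$, and
$L(u\otimes u)=u'\otimes u'$.

For unit vectors, $\|u\otimes u+v\otimes v\|=1+|\scal uv|$, so
Fact~\ref{f:wigner} applies. After composing $L$ with the conjugation by a
linear isometry, we may assume that $Y=X$ and that
\[
(\forall u\ne0)\qquad L\cR_u=\cR_u\quad\text{and}\quad L(u\otimes u)=u\otimes u .
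\]

\emph{Step 2: the profiles.}
Write $LR_u(\gamma)=R_u(\Gamma_u\gamma)$. Then $\Gamma_u$ is a linear order
automorphism of $L^\infty(\RR)$ fixing $1$. It preserves indicator functions,
which are the extreme points of $\{0\le\gamma\le1\}$, and it preserves limits
of bounded monotone sequences. Write $\Gamma_u1_{]-\infty,r]}=1_{E_r}$, and put
$\tau_u(s):=\inf\{r\in\mathbb Q\mid s\in E_r\}$. The function $\tau_u$ is
measurable and finite almost everywhere, and the monotone class theorem gives
\begin{equation}\label{e:tau}
LR_u(\gamma)=R_u(\gamma\circ\tau_u)\quad
\text{for all bounded Borel functions $\gamma$.}
\end{equation}

\emph{Step 3: a functional equation.}
Let $u,v$ be independent, and put $(u_1,u_2,u_3):=(u,v,u+v)$. For Borel sets
$E_1,E_2,E_3\subseteq\RR$, the set
$\{(s,t)\mid s\in E_1,\ t\in E_2,\ s+t\in E_3\}$ is null if and only if
\[
\sum_{i=1}^3R_{u_i}(1-1_{E_i})+(u-v)\otimes(u-v)-\eps\,u\otimes u
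\]
is monotone for some $\eps>0$. Indeed, $u-v$ is independent of each $u_i$. So,
for small $\eps$, the derivative at almost every
$x\in\operatorname{span}\{u,v\}$ is positive semidefinite exactly when
$\scal{u_i}x\notin E_i$ for at least one $i$. Since $L$ preserves monotonicity,
a null set of this form stays null when each $E_i$ is replaced by
$\tau_{u_i}^{-1}(E_i)$. Apply this to $\left]-\infty,r\right]$,
$\left]-\infty,r'\right]$, $\left]r+r',\infty\right[$, and also to their
complements, for all rational $r,r'$. We obtain
\[
\tau_{u+v}(s+t)=\tau_u(s)+\tau_v(t)\quad\text{for almost every $(s,t)$.}
\]
For each $k\in\RR$, it follows that
$\tau_u(s+k)-\tau_u(s)=\tau_v(t+k)-\tau_v(t)$ almost everywhere, so both sides
are almost everywhere equal to a constant $\beta(k)$. The function $\beta$ is
additive, and it is measurable by Fubini's theorem. Thus $\beta(k)=\lambda k$.
Now $\tau_u(s)-\lambda s$ is invariant under all translations, and so
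\[
\tau_u(s)=\lambda s+b(u)\quad\text{almost everywhere.}
\]
The slope $\lambda$ is the same for independent vectors, hence for all nonzero
vectors. It is nonzero because $L$ is injective. We have $b(u+v)=b(u)+b(v)$ for
independent $u,v$. The identity
$R_{\theta u}(\gamma)=\theta^2R_u(\gamma(\theta\,\cdot))$ gives
$b(\theta u)=\theta b(u)$. So $b$, extended by $b(0)=0$, is linear.

If $b$ were discontinuous, there would be $u_k\to u\ne0$ with
$b(u_k)\to\infty$. For $\gamma=1_{[0,1]}$, we would have
$R_{u_k}(\gamma)\wk R_u(\gamma)$, while $LR_{u_k}(\gamma)\wk0$ by
\eqref{e:tau}. By Theorem~\ref{t:cont}, the nonzero element $LR_u(\gamma)$ of
$\cC$ would be skew, which is impossible. Hence $b=\scal\cdot a$ for some
$a\in X$. Now \eqref{e:tau} says that $L$ agrees on ridge mappings with the
conjugation by the similarity $x\mapsto\lambda x+a$. Composing with the inverse
conjugation, we may assume that $L$ fixes every ridge mapping.

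\emph{Step 4: $L$ is the identity.}
Let $x\ne y$, and let $\ell$ be the line through them. The functional
$\psi:=\phi_{x,y}\circ L$ is normal and agrees with $\phi_{x,y}$ on ridge
mappings. By case (P) of Lemma~\ref{l:dense}, the two agree on all Lipschitz
gradients. So Lemma~\ref{l:line} applies, and
\[
\phi_{x,y}(LT)=\psi(T^\ell)=\phi_{x,y}(T^\ell)=\phi_{x,y}(T).
\]
Thus $LT-T$ is skew, and in particular linear, for every $T$. If $T\in\cC$ is
constant on a ball, then $LT\in\cC$ is constant on that ball by \eqref{e:flat},
and therefore $LT=T$. Lemma~\ref{l:flat}(ii) completes the proof.
\end{proof}

We have arrived at our main result, which we state with equivalence classes
again.

\begin{theorem}\name{symmetries of the resolvent order}\label{t:main}
A map $\Phi\colon[\cF(X)]\to[\cF(Y)]$, or $\Phi\colon[\cP(X)]\to[\cP(Y)]$, is
an order isomorphism if and only if there is a similarity $h\colon Y\to X$ such
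that
\begin{equation}
\Phi[T]=[h^{-1}Th]\quad\text{for every $T$.}
\end{equation}
The similarity is unique.
\end{theorem}
\begin{proof}
``$\Leftarrow$'': Conjugation by $h$ satisfies \eqref{e:L}.
``$\Rightarrow$'': Combine Theorems~\ref{t:lin} and~\ref{t:iso}.
For uniqueness, note that $h^{-1}(\ball(x;\rho))$ is the only fibre of
$h^{-1}D_{x,\rho}h$ that is not a singleton. So $\Phi[D_{x,\rho}]$ determines
this ball, and with it its centre $h^{-1}(x)$.
\end{proof}

\section{Dualities and counterexamples}\label{s:last}

We close by translating Theorem~\ref{t:main} to operators and functions, and by
testing its hypotheses.

\begin{corollary}\name{inversion and Fenchel conjugation are the only dualities}
Let $h$ range over the similarities \eqref{e:sim}.
\begin{enumerate}
\item[\rm(i)] The order isomorphisms and the dualities from $[\cM(X)]$ onto
$[\cM(Y)]$ are, respectively,
\[
[A]\mapsto[\lambda^{-1}U^*\circ A\circ h]\qquad\text{and}\qquad
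[A]\mapsto[\lambda^{-1}U^*\circ A^{-1}\circ h].
\]
\item[\rm(ii)] The order isomorphisms and the dualities from $[\Gamma_0(X)]$
onto $[\Gamma_0(Y)]$ are, respectively,
\[
[f]\mapsto[\lambda^{-2}f\circ h]\qquad\text{and}\qquad
[f]\mapsto[\lambda^{-2}f^*\circ h].
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The map $[T]\mapsto[\Id-T]$ is a duality of $[\cF(X)]$ and of $[\cP(X)]$. So the
dualities are its compositions with the order isomorphisms. Recall that
$\Id-\JJ_A=\JJ_{A^{-1}}$ and $\Id-\PP_f=\PP_{f^*}$. Finally,
$y=h^{-1}\JJ_Ah(z)$ is equivalent to $\lambda U(z-y)\in A(h(y))$. Hence
$h^{-1}\JJ_Ah$ is the resolvent of $\lambda^{-1}U^*\circ A\circ h$, and
$h^{-1}\PP_fh$ is the proximal mapping of $\lambda^{-2}f\circ h$.
\end{proof}

\begin{corollary}\name{what the order determines}
Every order isomorphism from $[\cF(X)]$ onto $[\cF(Y)]$ preserves convex
combinations and commutes with $[T]\mapsto[\Id-T]$. It preserves the classes of
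proximal mappings, and those of projectors, in both directions. Every order
isomorphism from $[\cP(X)]$ onto $[\cP(Y)]$ extends uniquely to one from
$[\cF(X)]$ onto $[\cF(Y)]$. Such isomorphisms exist if and only if $X$ and $Y$
are isometric.
\end{corollary}
\begin{proof}
Use Theorem~\ref{t:main}, together with $h^{-1}\PP_Ch=\PP_{h^{-1}(C)}$.
\end{proof}

\begin{example}\name{failure on the real line}
Differentiation identifies $[\cF(\RR)]=[\cP(\RR)]$ with
$\{\gamma\in L^\infty(\RR)\mid0\le\gamma\le1\}$, ordered pointwise. The order
automorphism $\gamma\mapsto\gamma^2$ sends $\frac12\Id$ to $\frac14\Id$, so it
is not a conjugation.
\end{example}

\begin{example}\name{failure for linear mappings}
On the linear proximal mappings, $\preceq$ is the Loewner order, and
$T\mapsto2T(\Id+T)^{-1}$ is an order automorphism. On the linear firmly
nonexpansive mappings, $T\mapsto T^*$ is an order automorphism. The first map
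does not extend to an order automorphism of $[\cP(X)]$, and the second does not
extend to one of $[\cF(X)]$.
\end{example}
\begin{proof}
The first map equals $2\Id-2(\Id+T)^{-1}$, and inversion reverses the Loewner
order. The second map is linear and preserves $\|T-\frac12\Id\|$. By
Theorem~\ref{t:main}, an extension would act on linear mappings as
$T\mapsto U^*TU$. This is impossible for the first map, which sends
$\frac12\Id$ to $\frac23\Id$. The second map fixes all linear projectors, which
would force $U=\pm\Id$; but it is not the identity.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ACV} R.J.\ Aliaga, M.\ C\'uth, and F.\ Vico, Lipschitz-free spaces are
strongly unique preduals, arXiv:2609.24392.

\bibitem{AM} S.\ Artstein-Avidan and V.\ Milman, The concept of duality in
convex analysis, and the characterization of the Legendre transform,
\emph{Ann.\ of Math.} 169 (2009), 661--674.

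\bibitem{BBW} S.\ Bartz, H.H.\ Bauschke, and X.\ Wang, The resolvent order: a
unification of the orders by Zarantonello, by Loewner, and by Moreau,
arXiv:1606.08809.

\bibitem{BC} H.H.\ Bauschke and P.L.\ Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.

\bibitem{ElK} Y.\ El Khatiri, Order isomorphisms in $C^*$-algebras,
arXiv:2601.14873.

\bibitem{Geher} Gy.P.\ Geh\'er, An elementary proof for the non-bijective
version of Wigner's theorem, \emph{Phys.\ Lett.\ A} 378 (2014), 2054--2057.

\bibitem{Godefroy} G.\ Godefroy, Existence and uniqueness of isometric
preduals: a survey, \emph{Contemp.\ Math.} 85 (1989), 131--193.

\bibitem{Hayes} A.\ Hayes, Indecomposable positive additive functionals,
\emph{J.\ London Math.\ Soc.} 41 (1966), 318--322.

\bibitem{IRS} A.N.\ Iusem, D.\ Reem, and B.F.\ Svaiter, Order preserving and
order reversing operators on the class of convex functions in Banach spaces,
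arXiv:1212.1120.

\bibitem{LGI} B.\ Lemmens, H.\ van Imhoff, and O.\ van Gaans, On the linearity
of order-isomorphisms, arXiv:1904.06393.

\bibitem{Molnar} L.\ Moln\'ar, Order-automorphisms of the set of bounded
observables, \emph{J.\ Math.\ Phys.} 42 (2001), 5904--5909.

\bibitem{Moreau} J.-J.\ Moreau, Proximit\'e et dualit\'e dans un espace
hilbertien, \emph{Bull.\ Soc.\ Math.\ France} 93 (1965), 273--299.

\bibitem{Mori} M.\ Mori, Order isomorphisms of operator intervals in von
Neumann algebras, arXiv:1811.01647.

\bibitem{NS} W.\ Noll and J.J.\ Sch\"affer, Order-isomorphisms in affine
spaces, \emph{Ann.\ Mat.\ Pura Appl.} 117 (1978), 243--262.

\bibitem{Ratz} J.\ R\"atz, On Wigner's theorem: remarks, complements, comments,
and corollaries, \emph{Aequationes Math.} 52 (1996), 1--9.

\bibitem{RW} M.\ Roelands and M.\ Wortel, Order isomorphisms on order intervals
of atomic JBW-algebras, arXiv:1911.03742.

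\bibitem{Semrl1} P.\ \v Semrl, Order isomorphisms of operator intervals,
\emph{Integral Equations Operator Theory} 89 (2017), 1--42.

\bibitem{Semrl2} P.\ \v Semrl, Order automorphisms of effect algebras,
arXiv:2602.20888.

\bibitem{Vaisala} J.\ V\"ais\"al\"a, A proof of the Mazur--Ulam theorem,
\emph{Amer.\ Math.\ Monthly} 110 (2003), 633--635.

\bibitem{Vogt} A.\ Vogt, Maps which preserve equality of distance,
\emph{Studia Math.} 45 (1973), 43--48.

\end{thebibliography}

\end{document}
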